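\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\def\one{{\bf 1}}
\def\E{\mathbb{E}}
\def\HH{{\mathcal H}}
\def\FF{{\mathcal F}}
\def\YY{{\mathcal Y}}
\def\GG{{\mathcal G}}
\def\OPT{\operatorname{OPT}}
\def\reg{\operatorname{reg}}
\def\ent{\operatorname{ent}}
\def\kl{\operatorname{kl}}
\def\loss{\operatorname{loss}}

\begin{document}
\title{Competitive Active Learning without a Dimension Factor\\ under Drifting Noise Using Layered Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In active learning, unlabeled data is free and each label has a price. The number of labels needed depends on both the hypothesis class $\HH$ and the data distribution.

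The general upper and lower bounds on this number differ by a factor of the dimension of $\HH$, and the best efficient algorithm for noisy labels is $O(\log|\HH|)$-competitive. For ranking and clustering, this factor is the difference between near-linearly many queries and querying every pair.

We remove the factor for learners that tolerate a little \emph{drift}: before each query, an adversary may perturb the label distribution by a small fraction of the error level sought. We define a passive quantity, the \emph{shift index}. For every class and distribution, it determines the label complexity of such learning at error levels down to $\eps$. The bounds match up to $\mathrm{polylog}(1/\eps)$ factors and a slack in the tolerances, with no dependence on the dimension, on $|\HH|$ or on the size of the domain. For constant factor approximation we obtain a polynomial time algorithm that is $\mathrm{polylog}(1/\eps)$-competitive. The algorithm extends the stratified sampling around a pivotal solution that Ailon and Begleiter designed for clustering. Our upper bounds also hold in the usual model without drift. Our lower bound needs the drift.
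\end{abstract}

\section{Introduction}

An active learner chooses which data points to have labeled. For some hypothesis classes and data distributions this choice saves an exponential number of labels, and for others it saves nothing. A basic problem of the theory is to determine the label complexity of each such pair, and to find a single algorithm that attains it.

The known general answers are loose in the same way. One shows that learning \emph{anything} about the target can take $q$ queries, and that roughly $q$ queries always suffice to halve the set of candidates. This gives a lower bound of $q$ and an upper bound of $q\log|\HH|$, or about $qd$ for VC dimension $d$. Since $q$ may itself be of order $d$, the answer is known only up to squaring. For ranking or clustering $n$ items from pairwise labels, the upper bound is at least $n^2$, although near-linearly many labels suffice.

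\subsection{Previous Related Work}

Without noise, the greedy algorithm is $O(\log|\HH|)$-competitive \citep{Das04}. The splitting index \citep{Das05} and the teaching dimension \citep{Han07b} give upper and lower bounds separated by a factor of $d$. The same factor multiplies the disagreement coefficient \citep{Han07a} and its refinement by \citet{ZC14}. \citet{WHE15} removed it from the analysis of one noise-free algorithm, that of \citet{CAL94}. \citet{KZJJ21} obtained finer upper bounds by experimental design, but these are not always competitive with the optimum. The results of \citet{HY15} and the optimal leading term of \citet{Han25} concern the worst distribution rather than a given one.

The closest work is that of \citet{PZ23}. When the target error is a sufficiently large multiple of the noise rate, their polynomial time algorithm is $O(\log|\HH|)$-competitive, up to constant changes in both parameters. A covering number may replace $|\HH|$. They also show that improving the ratio is NP-hard. The accuracy $\eps$ of their hard instances is zero or inverse polynomial in the input size, so a ratio of $\mathrm{polylog}(1/\eps)$ is not excluded.

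For clustering, \citet{AB12} avoid the dimension factor directly, using the smooth relative regret approximations of \citet{ABE11}. Their sampling scheme is our starting point.

Adversaries that react to the learner's history go back to the malicious noise model \citep{KL93}. \citet{CDJ21} study active learning when the label distribution is corrupted from step to step. Drift also resembles the tolerance of statistical queries, which \citet{BF13} brought to active learning and for which \citet{Fel17} gave a characterization by priors.

\subsection{Our Contribution}

We close the dimension gap for drift-tolerant learners. Theorem~\ref{thm:main} bounds their label complexity from both sides by the shift index, which measures how far a passive sample moves a posterior mean. Corollary~\ref{cor:comp} gives an efficient algorithm whose competitive ratio does not depend on $\HH$. The algorithm changes its sampling distribution only polylogarithmically many times.

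The benchmark differs from that of \citet{PZ23} in two ways. The competing learner must tolerate drift, and it must succeed at every noise level above the given one, as a multiplicative approximation algorithm does. The drift can be any constant or inverse polylogarithmic fraction of the error level. We do not obtain a dimension-free ratio against learners that tolerate no drift. Against these, our algorithm retains the ratio $\log|\HH|$ up to $\mathrm{polylog}(1/\eps)$ factors, and it gives near-linear bounds for ranking and clustering.

Several tools are borrowed. Sampling according to the uncertainty of a prior is the idea of query by committee \citep{FSST97}. The passage from progress on a posterior mean to a worst case guarantee is in the spirit of \citet{LS19} and \citet{LG21}. Lemma~\ref{lem:hints} is a pinning argument \citep{Mon08,RT12}, and Lemma~\ref{lem:chain} is an entropy increment argument as in \citet{Tao06}.

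Section~\ref{sec:notation} sets up the model, and Section~\ref{sec:method} defines the index and states the results. The two bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:estimates} estimates the index.

\section{Notation and Definitions}\label{sec:notation}

Let $X$ be a finite set with a known distribution $D$ of full support, and let $\HH\subseteq\{0,1\}^X$ with $|\HH|\ge2$. For real functions on $X$ and $W\subseteq X$, write
$$\int g=\sum_x D(x)g(x),\qquad \langle g,g'\rangle=\int gg',\qquad \|g\|=\int|g|,\qquad \|g\|_W=\int_W|g|\ .$$
A \emph{labeling} $y\in[0,1]^X$ gives the probability of the label $1$ at each point. The error of $h\in\HH$ is $\|h-y\|=\int(h+y-2hy)$, which is affine in $y$. Put
$$\OPT(y)=\min_{h\in\HH}\|h-y\|,\qquad \reg_y(h)=\|h-y\|-\OPT(y)\ .$$

Learning an unknown $y$ under \emph{drift} $\Delta$ proceeds as follows. At step $t$ an adversary, who knows $y$ and the earlier queries and answers, fixes a labeling $y_t$ with $\|y_t-y\|\le\Delta$. Simultaneously the learner picks $x_t\in X$. The answer $\ell_t\in\{0,1\}$ equals $1$ with probability $y_t(x_t)$. Both players may use private randomness.

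Fix a family $\FF$ of labelings and a smallest scale $\eps\in(0,1]$. Let $m(R,\alpha,\gamma)$ be the least $Q\ge1$ for which some learner with $Q$ queries outputs $\hat h\in\HH$ satisfying
$$\E\reg_y(\hat h)\le\gamma R\quad\text{whenever $y\in\FF$, $\OPT(y)\le R$ and the drift is at most $\alpha R$.}$$
The \emph{label complexity} is $\bar m(\alpha,\gamma)=\sup_{\eps\le R\le1}m(R,\alpha,\gamma)$.

Two families matter. For $\FF=[0,1]^X$ this is agnostic learning, and $m(R,0,\gamma)$ is the usual label complexity for noise rate $R$ and excess error $\gamma R$. For $\FF=\HH$ there is a target $h^*\in\HH$, the regret is $\|\hat h-h^*\|$, and all noise is drift. We then speak of \emph{adaptive noise} of rate $\Delta$. The model of \citet{PZ23} is the special case of \emph{static noise}, in which $y_t$ is the same for all $t$.

Throughout, $C$ denotes universal constants, and we fix
$$0<a\le b\le 1/32,\qquad L=\lceil\log_2(8/(a\eps))\rceil\ .$$
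The binary entropy $\ent$, the binary relative entropy $\kl$ and the mutual information $I$ are in nats. Running time counts operations on real numbers.

\section{The Layered Sampling Method}\label{sec:method}

\citet{AB12} estimate the cost of every clustering relative to a pivotal one, minimize the estimate, and repeat. They split the pairs into blocks determined by the pivot and sample each block at its own rate. The union bound in a block counts only the ways in which a clustering can behave \emph{there}, so thinly sampled blocks do not pay for the whole class.

We keep the pivot, the blocks and the separate union bounds. An arbitrary class has no cluster sizes from which to form blocks, so we form them from a prior.

Let $R\in[\eps,1]$. A finitely supported distribution $\lambda$ on $\FF$ is \emph{$R$-local} if there is a pivot $f\in\HH$ with $\|y-f\|\le R$ throughout its support. For $y\sim\lambda$ put
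$$\pi=\E y,\qquad v=\min\{\pi,1-\pi\},\qquad \reg(\lambda)=\min_{h\in\HH}\E\reg_y(h)=\OPT(\pi)-\E\OPT(y)\ .$$
The \emph{layers} of $\lambda$ are
$$X_j=\{x:\ 2^{-j-1}<v(x)\le2^{-j}\},\qquad j=1,\dots,L\ ,$$
and $X_0$ is the rest of $X$. Empty layers are left out of all sums. We will use
\begin{equation}\label{eq:basic}
\int v\le R,\qquad \int\ent(\pi)\le RL,\qquad \E\|y-\pi\|_{X_0}\le2\int_{X_0}v\le aR/8\ .
\end{equation}
The first holds because $v\le|\pi-f|$. The second holds because $\ent(u)\le u\ln(e/u)$, a concave increasing function on $[0,1]$. The third holds because $\E|y-\pi|\le2v$, and $2v\le2^{-L}$ on $X_0$.

Let $\sigma_j$ consist of $n$ independent points from $D$ conditioned on $X_j$, labeled according to $y$ with no drift. The \emph{shift} of $\lambda$ is
$$G_n(\lambda)=\sum_{j=1}^L\E\,\big\|\E[y\mid\sigma_j]-\pi\big\|_{X_j}\ .$$
A sample thus receives credit only for what it reveals about its own layer. By Jensen's inequality $G_n$ is nondecreasing in $n$.

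The \emph{shift index} $\tau(R,a,b)$ is the least $n\ge1$ such that $G_n(\lambda)\ge aR$ for every $R$-local $\lambda$ with $\reg(\lambda)\ge bR$. Put $\bar\tau(a,b)=\sup_{\eps\le R\le1}\tau(R,a,b)$. The definition involves neither a query strategy nor an adversary.

\begin{thm}\label{thm:main}
For every $X$, $D$, $\HH$ and $\FF$,
\begin{align}
\bar m(a/16,\,33b)&\le C\,L^5a^{-5}\;\bar\tau(a,b)\ ,\label{eq:upper}\\
\bar\tau(a,b)&\le C\,L^4a^{-6}\;\bar m(100a/b,\,b/2)\ .\label{eq:lower}
\end{align}
Given any $n\ge\bar\tau(a,b)$, the algorithm of Figure~\ref{fig:alg} attains (\ref{eq:upper}) with $n$ in place of $\bar\tau(a,b)$. It uses $O(L^3a^{-3})$ sampling distributions. For $\FF=\HH$ it runs in time polynomial in $|\HH|$, $|X|$, $n$, $1/a$ and $1/\eps$.
\end{thm}

\begin{cor}\label{cor:comp}
Let $c\ge1$ and $0<\nu<1/2$. Suppose that for each $\nu'\ge\nu$ some learner with $Q$ queries achieves $\E\|\hat h-h^*\|\le c\nu'$, for all $h^*\in\HH$, under adaptive noise of rate $\nu'$. Then, given $Q$, an algorithm running in time polynomial in $|\HH|,|X|,Q,c,1/\nu$ achieves $\E\|\hat h-h^*\|=O(c\nu)$ under adaptive noise of rate $\nu$, using
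$$O\big(Q\,c^{11}\log^9(1/\nu)\big)$$
queries.
\end{cor}
\begin{proof}
Take $\FF=\HH$ and $b=1/32$, define $a$ by $100a/b=1/(64c)$, and put $\eps=16\nu/a$. If $\eps>1$ any output will do. Otherwise the assumption with $\nu'=R/(64c)$ gives $\bar m(100a/b,b/2)\le Q$. Apply (\ref{eq:lower}) to obtain $n$, and run the algorithm at scale $\eps$. It tolerates drift $a\eps/16=\nu$, its expected regret is at most $33b\eps=O(c\nu)$, and $L=O(\log(1/\nu))$.
\end{proof}

\begin{figure}[t]
\fbox{\parbox{0.97\linewidth}{
\begin{itemize}
\item Input: $n\ge\bar\tau(a,b)$, and a scale $\eta\in[\eps,1]$ with $\OPT(y)\le\eta$.
\item Pick an arbitrary pivot $f\in\HH$ and put $R\leftarrow1$.
\item Repeat the following stage:
\begin{itemize}
\item Let $\YY$ be a finite $(aR/16)$-net contained in $\{y'\in\FF:\|y'-f\|\le R\}$. For $\FF=\HH$ take the whole set. If it is empty, output $f$.
\item Run the local learner of Lemma~\ref{lem:local} on $\YY$, $2L+1$ times.
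\item Compare the outputs on a fresh sample, and replace $f$ by the best one.
\item If $R<4\eta$, output $f$. Otherwise put $R\leftarrow R/2$.
\end{itemize}
\end{itemize}}}
\caption{Iterative algorithm using layered sampling}\label{fig:alg}
\end{figure}

It remains to turn a condition on priors into an algorithm for a fixed $y$, and to show that no other use of queries is much better.

\section{Layered Sampling for an Arbitrary Class}\label{sec:upper}

Fix a pivot $f$, a scale $R$, an integer $n\ge\tau(R,a,b)$, and a finite set $\YY\subseteq\FF$ of labelings within distance $R$ of $f$. Assume that $y\in\YY$ and that the drift is at most $aR/8$.

The learner maintains a prediction $w\in[0,1]^X$. Its progress is measured by
$$\loss_y(w)=\int\Big(y\ln\frac1w+(1-y)\ln\frac1{1-w}\Big)\ ,$$
where $0\ln(1/0)=0$. This potential can be made at most $RL$ at the start, however large $\HH$ is. Set
$$\beta=a/32,\qquad N=\lceil256\,nL^2/a^2\rceil,\qquad \omega=a^2R/64\ .$$

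Let $\lambda$ be a prior with support $\YY$. A \emph{probe} for $\lambda$ first draws, for each layer, a sequence $S_j$ of $n$ independent points from $D$ conditioned on $X_j$. These points are not queried. For $z\in\{0,1\}^n$, let $P_j(z)$ be the probability under $\lambda$ that $S_j$ is labeled $z$, and let $\pi_{j,z}$ be the posterior mean given those labels. Only vectors with $P_j(z)>0$ are considered. Define
$$\varphi_{j,z}=\operatorname{sign}(\pi_{j,z}-\pi)\,\one_{X_j},\qquad \kappa_j=\frac{L\,D(X_j)}{\beta N}\ .$$

The probe then makes $N$ queries. For the $t$'th, it draws $j_t$ uniformly from $\{1,\dots,L\}$, and $x_t$ from $D$ conditioned on $X_{j_t}$. If that layer is empty, it queries any point and ignores the answer. It computes
$$\hat A_{j,z}=\frac{L\,D(X_j)}N\sum_{t:\,j_t=j}\varphi_{j,z}(x_t)\big(\ell_t-\pi(x_t)\big)\ ,$$
and in each layer chooses $\hat z_j$ maximizing $\hat A_{j,z}-\kappa_j\ln(1/P_j(z))$. With $\hat\varphi=\sum_j\varphi_{j,\hat z_j}$, it returns
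$$w'=\frac{\pi e^{\beta\hat\varphi}}{1-\pi+\pi e^{\beta\hat\varphi}}\ .$$
We compare the result with a quantity that depends only on $\lambda$, the $S_j$ and $y$:
$$\Gamma(y)=\sum_{j=1}^L\max_z\Big(\langle\varphi_{j,z},y-\pi\rangle-\kappa_j\ln\frac1{P_j(z)}\Big)\ .$$
Each layer has a $z$ with $P_j(z)\ge2^{-n}$, and $n\sum_j\kappa_j\le1$. Hence $|\Gamma(y)|\le3$.

\begin{lem}\label{lem:probe}
For every choice of the $S_j$, every $y\in\YY$ and every adversary,
\begin{equation}\label{eq:probe}
\E\loss_y(w')\le\loss_y(\pi)-\beta\big(\Gamma(y)-3aR/8\big)\ .
\end{equation}
If $\reg(\lambda)\ge bR$, then the mean of $\beta(\Gamma(y)-3aR/8)$ over the $S_j$ and $y\sim\lambda$ is at least $\omega$.
\end{lem}
\begin{proof}
Let $\bar y=\frac1N\sum_ty_t$, so that $\|\bar y-y\|\le aR/8$. Put
$$A_{j,z}=\langle\varphi_{j,z},\bar y-\pi\rangle,\qquad u_j=\int_{X_j}\big(\bar y(1-\pi)+(1-\bar y)\pi\big)\ .$$
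Since $f$ is Boolean, $\sum_ju_j\le\|\bar y-f\|+\|\pi-f\|\le3R$.

Fix $j,z$ and let $\xi_t=\one_{j_t=j}\,\varphi_{j,z}(x_t)(\ell_t-\pi(x_t))\in[-1,1]$. Let $\E_t$ be the expectation given the past and $y_t$. The adversary fixes $y_t$ without seeing $j_t$ or $x_t$, so
$$\sum_t\E_t\xi_t=\frac{NA_{j,z}}{L\,D(X_j)},\qquad \sum_t\E_t\xi_t^2\le\sum_t\E_t|\xi_t|\le\frac{Nu_j}{L\,D(X_j)}\ .$$
In particular $\E\hat A_{j,z}=\E A_{j,z}$. From $e^s\le1+s+s^2$ for $|s|\le1$ we get $\E_te^{\beta\xi_t}\le\exp(\beta\E_t\xi_t+\beta^2\E_t\xi_t^2)$. Iterating over $t$ gives
$$\E\exp\big((\hat A_{j,z}-A_{j,z}-\beta u_j)/\kappa_j\big)\le1\ .$$
Sum this over $z$ with weights $P_j(z)$, keep only the term $\hat z_j$, and apply Jensen's inequality. By the choice of $\hat z_j$, for any fixed $z$,
$$\E A_{j,\hat z_j}\ge\E\Big[\hat A_{j,\hat z_j}-\kappa_j\ln\frac1{P_j(\hat z_j)}\Big]-\beta\E u_j\ge\E A_{j,z}-\kappa_j\ln\frac1{P_j(z)}-\beta\E u_j\ .$$
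Now sum over $j$. The layers are disjoint, so replacing $\bar y$ by $y$ changes each side by at most $aR/8$. Therefore
\begin{equation}\label{eq:corr}
\E\langle\hat\varphi,y-\pi\rangle\ge\Gamma(y)-3\beta R-aR/4\ .
\end{equation}
The same bound on $e^s$ gives $\ln(1-\pi+\pi e^s)\le s\pi+s^2\pi(1-\pi)$ for $|s|\le1$. Thus
$$\loss_y(w')=\loss_y(\pi)-\beta\langle\hat\varphi,y\rangle+\int\ln(1-\pi+\pi e^{\beta\hat\varphi})\le\loss_y(\pi)-\beta\langle\hat\varphi,y-\pi\rangle+\beta^2R\ .$$
Together with (\ref{eq:corr}) and $4\beta=a/8$, this proves (\ref{eq:probe}).

For the second claim, replace the $j$'th maximum in $\Gamma(y)$ by its value at a random $z$, obtained by labeling $S_j$ according to $y$. The inner products then have total mean $G_n(\lambda)\ge aR$. The mean of $\ln(1/P_j(z))$ is the expected entropy of $P_j$. By subadditivity this is at most $n\int_{X_j}\ent(\pi)/D(X_j)$. By (\ref{eq:basic}), the penalties have total mean at most $nL^2R/(\beta N)\le aR/8$. So $\E\Gamma(y)\ge7aR/8$, and $\beta aR/2=\omega$.
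\end{proof}

The true $y$ is not drawn from a prior, so we must choose $\lambda$ with care. The \emph{plan} of $\lambda$ is defined as follows. If $\reg(\lambda)\ge bR$, it is a probe with its $S_j$ already drawn, and we set $c(y)=\beta(\Gamma(y)-3aR/8)$. Otherwise it makes no queries and returns $w'=\pi$, and we set $c(y)=0$. In both cases
\begin{equation}\label{eq:plan}
\E\loss_y(w')\le\loss_y(\pi)-c(y)\ .
\end{equation}
The \emph{candidate} of the plan is a minimizer $h_\lambda\in\HH$ of $\|h-\pi\|$. It satisfies $\|h_\lambda-f\|\le2R$, hence $\reg_y(h_\lambda)\le3R$.

Let $w_1$ be the prediction with $|w_1-f|=R/2$ everywhere. For all $y\in\YY$,
$$\loss_y(w_1)\le R\ln(2/R)+R\le RL\ .$$

\begin{lem}\label{lem:hedge}
There is a randomized procedure that makes no queries and has the following property. Given $w$, equal to $w_1$ or returned by one of its earlier plans, it selects a plan such that for every $y\in\YY$ and every adversary,
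$$\loss_y(w)-\E\loss_y(w')\ge\frac{\omega}{3R}\Big(\E\reg_y(h_\lambda)-\frac32bR\Big)\ .$$
\end{lem}
\begin{proof}
Give a plan the score vector
$$s(y)=\loss_y(w)-\loss_y(\pi)+c(y)-\frac{\omega}{3R}\big(\reg_y(h_\lambda)-bR\big),\qquad y\in\YY\ .$$
By (\ref{eq:plan}), it suffices to select a plan with $\E s(y)\ge-\omega b/6$ for every $y$.

For any $\lambda$, the mean of $s(y)$ over $y\sim\lambda$ and the $S_j$ is nonnegative. Indeed, the first difference has mean $\int\kl(\pi,w)\ge0$. If $\reg(\lambda)\ge bR$, then $c(y)$ has mean at least $\omega$ by Lemma~\ref{lem:probe}, while the subtracted term is at most $\omega$. Otherwise $c(y)=0$ and the subtracted term has negative mean.

We use only priors whose weights are all at least $\mu=\zeta/|\YY|$, for a small $\zeta$. For these, $\pi\ge\mu y$ and $1-\pi\ge\mu(1-y)$, so $\loss_y(\pi)\le\ln(2/\mu)$. Also $\loss_y(w')\le\loss_y(\pi)+\beta$ always. All scores therefore lie in $[-B,B]$, where $B=C(L+\ln(|\YY|/\zeta))$. Choose $\zeta$, inverse polynomial in $L$, $\ln(2|\YY|)$ and $1/(\omega b)$, so that $2\zeta B\le\omega b/12$.

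The Hedge algorithm \citep{FS97} produces distributions $p_i$ on $\YY$ with the following guarantee. For any vectors $s_i\in[-B,B]^\YY$, each chosen after seeing $p_i$, and for every $y$,
$$\frac1M\sum_{i=1}^Ms_i(y)\ge\frac1M\sum_{i=1}^M\sum_{y'}p_i(y')s_i(y')-CB\sqrt{\frac{\ln|\YY|}M}\ .$$
Let $\lambda_i(y')=(1-\zeta)p_i(y')+\mu$, and let $s_i$ be the score of a freshly drawn plan of $\lambda_i$. Choose $M$ so that the last term is at most $\omega b/12$. Replacing $p_i$ by $\lambda_i$ changes the right side by at most $2\zeta B$. Taking expectations, a uniformly random one of the $M$ plans has $\E s(y)\ge-\omega b/6$.
\end{proof}

\begin{lem}\label{lem:local}
There is a learner with $O(nL^3a^{-5})$ queries whose output $h$ satisfies $\|h-f\|\le2R$ and $\E\reg_y(h)\le2bR$, for every $y\in\YY$ and drift at most $aR/8$.
\end{lem}
\begin{proof}
Starting from $w_1$, select and execute $J=\lceil384L/(a^2b)\rceil$ plans in succession. Output the candidate of a uniformly random one. Summing Lemma~\ref{lem:hedge} over the rounds, and using that the loss is nonnegative, gives
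$$\E\reg_y(h)\le\frac32bR+\frac{3R\cdot RL}{\omega J}\le2bR\ .$$
The number of queries is at most $JN$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:upper})]
Run Figure~\ref{fig:alg} with $\OPT(y)\le\eta$ and drift at most $a\eta/16$. There are at most $L$ stages, each with $R\ge\eta$. Consider a stage that starts with $\|y-f\|\le R$, as the first one does.

Some $y'\in\YY$ is within $aR/16$ of $y$, and the drift relative to $y'$ is at most $aR/8$. Since $\reg_y\le\reg_{y'}+aR/8$, each run of Lemma~\ref{lem:local} has expected regret at most $3bR$, whatever happened before it. By Markov's inequality, one of the $k=2L+1$ outputs has regret at most $6bR$, except with probability $2^{-k}$.

All the outputs agree with $f$ outside a set $U$ with $D(U)\le2kR$. If $U$ is nonempty, query $Ck^3/b^2$ points from $D$ conditioned on $U$, and select the output with the fewest mistakes. Let $\bar y$ be the average labeling presented during these queries. By the Azuma--Hoeffding inequality, except with probability $2^{-k}$, the mistake rate of every output $h$, multiplied by $D(U)$, is within $bR/2$ of $\|h-\bar y\|_U$. The new pivot then has regret at most $6bR+bR+aR/8\le8bR$.

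If $R\ge4\eta$, its error is at most $\eta+8bR\le R/2$, as the next stage requires. Otherwise its regret is at most $32b\eta$. The total failure probability is at most $2L\cdot2^{-k}\le b\eps$, so the expected regret is at most $33b\eta$.

There are $O(L^2)$ runs of the local learner, which gives the stated numbers of queries and sampling distributions. If $\FF=\HH$, then in each layer at most $|\HH|$ vectors $z$ have $P_j(z)>0$. Plans and scores are then computable in polynomial time, and $M$ is polynomial.
\end{proof}

\section{Optimality of Layered Sampling}\label{sec:lower}

Fix an $R$-local prior $\lambda$ and let $y\sim\lambda$. A \emph{hint} is a finitely valued random variable jointly distributed with $y$. We will show that if the shift of $\lambda$ is small, then a small drift keeps the learner's posterior mean near $\pi$.

The difficulty is that an answer in a layer with large $v$ carries much information, which might reveal where to look in a layer with small $v$. The adversary will therefore protect a different hint in each layer.

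\begin{lem}\label{lem:pinsker}
Let $p,p'$ be random labelings with $\E[p'\mid p]=p$ and $\E p=\pi$. For any $W\subseteq X$,
$$\big(\E\|p'-p\|_W\big)^2\le4\int_Wv\cdot\E\int_W\kl(p',p)=4\int_Wv\cdot\E\int_W\big(\ent(p)-\ent(p')\big)\ .$$
\end{lem}
\begin{proof}
We have $\kl(u',u)=\int_u^{u'}\frac{u'-s}{s(1-s)}\,ds$. Between $u$ and $u'$, the denominator is at most $\min\{u+u',\,2-u-u'\}$. Hence
$$(u'-u)^2\le2\min\{u+u',\,2-u-u'\}\,\kl(u',u)\ .$$
At $(p(x),p'(x))$ the minimum has mean at most $2v(x)$. Apply Cauchy--Schwarz jointly over $x$ and the randomness. The equality follows from $\E[p'\mid p]=p$.
\end{proof}

\begin{lem}\label{lem:hints}
If $Z_1,\dots,Z_L$ are hints with $I(Z_j;y)\le2^{-j}K$, then for every $n\ge1$,
$$\sum_{j=1}^L\E\big\|\E[y\mid Z_j]-\pi\big\|_{X_j}\le G_n(\lambda)+3R\sqrt{K/n}\ .$$
\end{lem}
\begin{proof}
Fix $j$. Draw $\sigma_j$ independently of $Z_j$ given $y$, and let $\sigma^i$ be its first $i$ examples. Then $I(Z_j;\sigma_j)\le2^{-j}K$. By the chain rule, for some $i<n$ the information between $Z_j$ and example $i+1$, given $\sigma^i$, is at most $2^{-j}K/n$.

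Put $p=\E[y\mid\sigma^i]$ and $p'=\E[y\mid\sigma^i,Z_j]$. That information equals $\E\int_{X_j}\kl(p',p)/D(X_j)$. With $V_j=\int_{X_j}v$ we have $D(X_j)\le2^{j+1}V_j$. Lemma~\ref{lem:pinsker} then gives $\E\|p'-p\|_{X_j}\le3V_j\sqrt{K/n}$. By Jensen's inequality, used twice,
$$\E\|\E[y\mid Z_j]-\pi\|_{X_j}\le\E\|p'-\pi\|_{X_j}\le\E\|\E[y\mid\sigma_j]-\pi\|_{X_j}+3V_j\sqrt{K/n}\ .$$
Sum over $j$ and use $\sum_jV_j\le R$.
\end{proof}

The next lemma builds hints so complete that a further limited amount of information hardly moves the mean.

\begin{lem}\label{lem:chain}
Let $Q\ge1$ and $K_j=2^{-j}QL$. There is a Markov chain of hints $y=Z_0\to Z_1\to\dots\to Z_L$ such that, with $g_j=\E[y\mid Z_j]$, the following hold for $1\le j\le L$.
\begin{enumerate}
\item $I(Z_j;y)\le2^{-j}\cdot4QL^4/a^4$.
\item Every finitely valued $T$, jointly distributed with $(Z_{j-1},Z_j)$ and having $I(T;Z_{j-1}\mid Z_j)\le K_j$, satisfies
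$$\E\big\|\E[g_{j-1}\mid Z_j,T]-g_j\big\|\le a^2R/L\ .$$
\end{enumerate}
\end{lem}
\begin{proof}
Suppose $Z_{j-1}$ is defined. We generate $Z_j$ from $Z_{j-1}$ with fresh randomness, so that $g_j=\E[g_{j-1}\mid Z_j]$. Start with a constant $Z_j$. As long as some $T$ violates item~2, replace $Z_j$ by $(Z_j,T)$, generated from its conditional law given $Z_{j-1}$.

A replacement increases $I(Z_j;Z_{j-1})$ by at most $K_j$. By Lemma~\ref{lem:pinsker} with $W=X$, it decreases $\E\int\ent(g_j)$ by at least $a^4R/(4L^2)$. This quantity is nonnegative and initially at most $RL$. So there are at most $4L^3/a^4$ replacements. Item~1 follows from $I(Z_j;y)\le I(Z_j;Z_{j-1})$.
\end{proof}

The adversary will correct conditional means by the following rule. For $Y,p,q\in[0,1]$ let
$$\Psi(Y,p,q)=\begin{cases}Yq/p&p>q\ ,\\ Y&p=q\ ,\\ 1-(1-Y)(1-q)/(1-p)&p<q\ .\end{cases}$$
This lies in $[0,1]$. If $Y$ has mean $p$, then $\Psi(Y,p,q)$ has mean $q$. We need the correction to be small at all steps simultaneously.

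\begin{lem}\label{lem:max}
On a finite probability space, let $Y\in[0,1]$ have mean $q$, and let $p_t=\E[Y\mid\GG_t]$ for a filtration $\GG_0\subseteq\dots\subseteq\GG_Q$. Then
$$\E\max_t|\Psi(Y,p_t,q)-Y|\le\E|p_0-q|+4\sqrt{\min\{q,1-q\}\,\E|p_Q-p_0|}\ .$$
\end{lem}
\begin{proof}
By symmetry assume $q\le1/2$. The quantity to be maximized is
$$\nu_t=Y\Big(1-\frac q{p_t}\Big)_++(1-Y)\Big(1-\frac{1-q}{1-p_t}\Big)_+\ .$$
Here and below, a positive part with a zero denominator is read as zero; its coefficient then vanishes almost surely. Since $(1-rs)_+\le(1-r)_++(1-s)_+$ for $r,s\ge0$,
$$\nu_t\le\nu_0+YA_t+(1-Y)B_t,\qquad A_t=\frac{(p_t-p_0)_+}{p_t},\quad B_t=\frac{(p_0-p_t)_+}{1-p_t}\ .$$
Also $\E\nu_0=\E|p_0-q|$.

Condition on $\GG_0$, and let $e$ be the conditional mean of $|p_Q-p_0|$. For $0<u<1$, let $F$ be the event that $A_t>u$ for some $t$, and let $\rho$ be the first such $t$. By optional stopping,
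$$\E[Y\one_F]=\E[p_\rho\one_F]\le\E[(p_\rho-p_0)\one_F]/u=\E[(p_Q-p_0)\one_F]/u\le e/u\ .$$
The left side is also at most $p_0$, hence at most $\sqrt{p_0e/u}$. Integrating over $u\in(0,1)$ gives $\E[Y\max_tA_t]\le2\sqrt{p_0e}$.

In the same way, $\E[(1-Y)\one_{\max_tB_t>u}]\le\min\{1,e/u\}\le\sqrt{e/u}$. Since $B_t\le p_0$, we integrate over $u\in(0,p_0)$ and obtain $\E[(1-Y)\max_tB_t]\le2\sqrt{p_0e}$. Remove the conditioning by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of (\ref{eq:lower})]
Fix $R$, and a learner attaining $Q=m(R,100a/b,b/2)<\infty$. Put $n=\lceil36QL^4/a^6\rceil$. We show that $\tau(R,a,b)\le n$. Suppose instead that some $R$-local $\lambda$, with pivot $f$, has $\reg(\lambda)\ge bR$ and $G_n(\lambda)<aR$.

An output farther than $2R$ from $f$ is worse than $f$ throughout the support of $\lambda$. We replace such outputs by $f$, so the regret is always at most $3R$.

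Take the chain of Lemma~\ref{lem:chain} and write $W_j=(Z_j,\dots,Z_L)$. By the Markov property, $g_j=\E[y\mid W_j]$. Lemma~\ref{lem:hints} with $K=4QL^4/a^4$, together with (\ref{eq:basic}), gives
\begin{equation}\label{eq:maincost}
\sum_{j=0}^L\E\|g_j-\pi\|_{X_j}\le aR/8+G_n(\lambda)+aR\le3aR\ .
\end{equation}

\medskip\noindent\emph{The adversary.}
We first ignore the bound on the drift. Given $y$, the adversary privately draws $Z_1,\dots,Z_L$. Let $T_t$ be the transcript of the first $t$ queries and answers, and let $T=T_Q$. For $x\in X_j$, $0\le j\le L$, it sets
$$p_t(x)=\E[y(x)\mid W_j,T_t],\qquad y_{t+1}(x)=\Psi\big(y(x),p_t(x),\pi(x)\big)\ .$$
This is well defined by induction on $t$. The two players interact only through the transcript. Hence, given the transcript, the learner's next query and its output are independent of $W_0$. It follows that for $x\in X_j$,
\begin{equation}\label{eq:blind}
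\Pr[\ell_{t+1}=1\mid W_j,\,T_t,\,x_{t+1}=x]=\pi(x)\ .
\end{equation}

Now expand $I(W_{j-1};T)$ by the chain rule. The queries contribute nothing. An answer in $X_i$ with $i\le j-1$ contributes nothing by (\ref{eq:blind}), because $W_{j-1}$ is part of $W_i$. An answer in $X_i$ with $i\ge j$ contributes at most its entropy, which by (\ref{eq:blind}) is at most $\ent(2^{-j})\le2^{-j}L$. Therefore
\begin{equation}\label{eq:info}
I(W_{j-1};T)\le K_j\quad(1\le j\le L),\qquad I(W_L;T)=0\ .
\end{equation}

\medskip\noindent\emph{The posterior means hardly move.}
By the Markov property and (\ref{eq:info}),
$$I\big((T,Z_{j+1},\dots,Z_L);Z_{j-1}\mid Z_j\big)=I(T;Z_{j-1}\mid W_j)\le K_j\ .$$
So item~2 of Lemma~\ref{lem:chain} applies to this tuple. The function
$$d(x)=\sum_{j=1}^L\E\big|\E[g_{j-1}(x)\mid W_j,T]-g_j(x)\big|$$
therefore satisfies $\int d\le a^2R$. By the tower property,
$$\E[y\mid W_j,T]-g_j=\E\big[\,\E[y\mid W_{j-1},T]-g_{j-1}\ \big|\ W_j,T\big]+\big(\E[g_{j-1}\mid W_j,T]-g_j\big)\ .$$
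The left side vanishes for $j=0$. By induction and Jensen's inequality,
\begin{equation}\label{eq:still}
\E\big|\E[y(x)\mid W_j,T]-g_j(x)\big|\le d(x)\qquad\text{for all $x$ and $0\le j\le L$.}
\end{equation}
By (\ref{eq:info}), $\E[g_L\mid T]=\pi$. The case $j=L$ of (\ref{eq:still}) thus gives $\E\|\E[y\mid T]-\pi\|\le a^2R$. Since the error is affine in $y$,
\begin{equation}\label{eq:fail}
\E\reg_y(\hat h)=\E\big\|\hat h-\E[y\mid T]\big\|-\E\OPT(y)\ge\reg(\lambda)-a^2R>\tfrac34bR\ .
\end{equation}

\medskip\noindent\emph{The drift is small.}
For $x\in X_j$, apply Lemma~\ref{lem:max} to $Y=y(x)$, with $\GG_t$ generated by $(W_j,T_t)$. Here $p_0=g_j(x)$. Integrating over $x$ and using (\ref{eq:maincost}) and (\ref{eq:still}),
$$\E\max_t\|y_t-y\|\le3aR+4\int\sqrt{vd}\le3aR+4\sqrt{R\cdot a^2R}=7aR\ .$$
Modify the adversary so that, from the first step at which its drift would exceed $100aR/b$, it presents $y$ itself. The modified adversary is legal for every $y$, so the learner's expected regret against it is at most $bR/2$. By Markov's inequality, the two runs differ with probability at most $7b/100$. The expected regret against the original adversary is then at most $bR/2+3R\cdot7b/100<\frac34bR$. This contradicts (\ref{eq:fail}).
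\end{proof}

\section{Estimating the Shift Index}\label{sec:estimates}

By Lemma~\ref{lem:hints}, any choice of hints bounds the index. We give two choices, both with consequences for static noise. The first shows that the efficient algorithm is also competitive with learners designed only for static noise, with ratio $\log|\HH|\cdot\mathrm{poly}(L/a)$ against their largest cost over $R\in[\eps,1]$.

\begin{lem}\label{lem:static}
Let $\FF=\HH$. Suppose a learner with $Q\ge1$ queries achieves $\E\|\hat h-h^*\|\le bR/2$, for all $h^*\in\HH$, under static noise of rate $100aR/b$. Then $\tau(R,a,b)\le CQa^{-3}\ln|\HH|$.
\end{lem}
\begin{proof}
Let $\lambda$ be $R$-local with $\reg(\lambda)\ge bR$, and let $h^*\sim\lambda$. As before, we may assume that the regret never exceeds $3R$. Put $\rho=b/(24Q)$, and let $W$ be the union of the layers $X_j$, $j\ge1$, with $2^{-j}>\rho$. We claim that $\int_Wv>2aR$.

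Suppose not. Let $g$ be the pointwise majority of $\lambda$. Present the fixed labeling equal to $g$ on $W\cup X_0$ and to $h^*$ elsewhere. Its expected distance from $h^*$ is at most $3aR$, so it is legal except with probability $3b/100$. The learner's run on it equals its run on $g$, except with probability $Q\rho=b/24$. The run on $g$ is independent of $h^*$, so it has expected regret at least $bR$. Hence $bR\le bR/2+3R(3b/100+b/24)$, which is false.

Take $Z_j=h^*$ for the layers in $W$, and constant hints elsewhere. Lemma~\ref{lem:hints} applies with $K=\rho^{-1}\ln|\HH|$. Its left side is $\int_W2\pi(1-\pi)\ge\int_Wv>2aR$. So $G_n(\lambda)\ge aR$ for $n\ge9K/a^2$.
\end{proof}

The second choice involves no dimension. For $S\subseteq X$ and $h\in\HH$, let $U(S,h)$ be the set of points on which the members of $\HH$ that agree with $h$ on $S$ are not unanimous.

\begin{lem}\label{lem:cal}
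Let $t\ge1$. Suppose that for each $s>0$ there is a random $S\subseteq X$ such that $\Pr[x\in S]\le sD(x)$ for all $x$, and $\E D(U(S,h))\le t/s+b\eps/8$ for all $h\in\HH$. Then for $a=b/4$ and any $\FF$, we have $\bar\tau(a,b)\le CtL^2/b^3$.
\end{lem}
\begin{proof}
Let $\lambda$ be $R$-local with $\reg(\lambda)\ge bR$. For $y\sim\lambda$, let $h^*$ be a minimizer of $\|h-y\|$, fixed as a function of $y$. Then $\|h^*-f\|\le2R$, and
\begin{equation}\label{eq:cov}
bR\le\E\big[\|h^*-\pi\|-\|h^*-y\|\big]=\E\langle2h^*-1,\,y-\pi\rangle\ .
\end{equation}
Put $K=32tL^2/b$. Draw $S_j$ with parameter $s_j=2^{-j}K/(2RL)$, independently of $y$. Let $Z_j$ consist of $S_j$ and the values of $h^*$ on it. By subadditivity of entropy, and the argument for (\ref{eq:basic}),
$$I(Z_j;y)\le s_j\int\ent(\E h^*)\le2RLs_j=2^{-j}K\ .$$

The hint $Z_j$ determines $U_j=U(S_j,h^*)$ and the values of $h^*$ outside $U_j$. Define $\varphi_j=2h^*-1$ outside $U_j$. Inside $U_j$, let $\varphi_j=1$ where $\pi\le1/2$, and $\varphi_j=-1$ elsewhere. Pointwise,
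$$(2h^*-1-\varphi_j)(y-\pi)\le2v\,\one_{U_j}\ .$$
As $\varphi_j$ is a function of $Z_j$, we have $\E\int_{X_j}\varphi_j(y-\pi)\le\E\|\E[y\mid Z_j]-\pi\|_{X_j}$. Combining these facts with (\ref{eq:cov}) and (\ref{eq:basic}),
$$\sum_{j=1}^L\E\|\E[y\mid Z_j]-\pi\|_{X_j}\ge bR-\frac{aR}8-\sum_{j=1}^L2^{1-j}\Big(\frac t{s_j}+\frac{b\eps}8\Big)\ge\frac{bR}2\ .$$
Lemma~\ref{lem:hints} now gives $G_n(\lambda)\ge bR/4$ for $n\ge144K/b^2$.
\end{proof}

With Theorem~\ref{thm:main}, Lemma~\ref{lem:cal} yields expected error at most $\OPT(y)+33b\eta$ from $O(tL^7/b^8)$ queries, for any $\eta\in[\eps,1]$ with $\OPT(y)\le\eta$.

For example, let $D$ be uniform on the pairs of $r$ items, and put $p=s/|X|$. If $p\ge1$ take $S=X$. Otherwise mark each item independently with probability $p/2$, and let $S$ be the pairs containing a marked item.
\begin{itemize}
\item For clusterings into $k$ parts, a pair is determined once the cluster of either item contains a marked item. Each item and each cluster of size $u$ account for at most $ue^{-pu/2}\le1/p$ undetermined pairs in expectation. So $t=rk$ suffices.
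\item For rankings, a pair is determined once a marked item lies weakly between its two items. The expected number of undetermined pairs is at most $r\sum_{u\ge1}e^{-pu/2}\le2r/p$. So $t=2r$ suffices.
\end{itemize}
The near-linear query bounds of \citet{AB12} and \citet{ABE11} thus follow from the general algorithm, although with a worse dependence on the accuracy.

\section{Conclusions and Future Work}

For learners that tolerate a small drift, one passive quantity determines the label complexity of every class and distribution, with no loss in the dimension. It follows that polylogarithmically many rounds of biased sampling around a pivot are nearly as economical as any drift-tolerant strategy.

Three questions remain open. The first is whether an efficient algorithm can have a dimension-free ratio against static noise. Our lower bound does not extend there, because a learner can secretly choose a tiny part of the domain and read it out before the labels can react. The second is whether the case $\FF=[0,1]^X$, which gives approximation factors close to $1$, admits a polynomial time algorithm. The third is the right dependence on $L$ and $a$, which we have not optimized.

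\end{document}
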